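# A SHORT PROOF OF THE LAGRANGE PRINCIPLE OF TAKING RESTRICTIONS OFF UNDER CONVEXITY, CONTINUITY AND OPENNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tsintsadze's Lagrange principle in its full generality. The principle concerns convexlike problems with a continuous objective, finitely many continuous inequality restrictions, and an operator equality restriction which is open at its zeros. The multipliers appear as the coefficients of a minimal convex function, which is linear because it coincides with its normalized dilations and translations. The only result invoked is Zorn's lemma.

**Introduction.** The main theorem of Tsintsadze [1] states that, under the assumptions a) and b) below, a solution of a restricted problem minimizes a suitable Lagrange function on the whole domain. The proof in [1] follows the classical proof of the Kuhn–Tucker theorem (see [2]). An auxiliary convex set with an interior point is separated from the origin. Three passages to the limit then give the signs of the multipliers, complementary slackness and the minimum condition.

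The proof below uses no separation or extension theorem. Two comparisons produce a linear functional, and the conclusions follow by substitution into one inequality.

Several ingredients are due to others. The assumption a) is a form of Fan's convexlikeness [3]. That multipliers are subgradients of a value function is the basis of perturbation duality [4], [5], and the statement of Property 2 below is a standard fact of that theory. The maximum of the objective and the restrictions is a classical device. It is used, for example, in [6, Lemma 4.1 and Theorem 4.5] for problems with inequalities only. The closest predecessor of our argument is the proof of the Hahn–Banach theorem by minimal *sublinear* functionals; see Kelley and Namioka [7], König [8] and Simons [9]. We shorten that argument by working with minimal *convex* functions, which also lets us apply it directly to the value function.

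Section 1 contains the whole proof. Section 2 records the assumptions actually used, and Section 3 compares the proof with the known ones. The applications to optimal control given in [1] are not revisited.

**1. Formulation of the Problem. Proof of the Principle.** Let $W$ be a topological space and $Y$ a real Hausdorff locally convex space with continuous dual $Y^*$. Given $f_0,\dots,f_s:W\to R$ and $F:W\to Y$, we study the problem

$$f_0(w)\to\inf,\qquad F(w)=\mathbf 0,\qquad f_i(w)\le 0\ \ (i=\overline{1,s}),\qquad w\in W, \tag{1}$$

and its Lagrange function

$$\mathcal L(w,\lambda,y^*)=\sum_{i=0}^s\lambda_if_i(w)+\langle y^*,F(w)\rangle .$$

**Theorem 1** (Tsintsadze [1]). *Suppose that*

a) *for all $w_1,w_2\in W$ and $\alpha\in[0,1]$, some $w\in W$ satisfies*

$$F(w)=\alpha F(w_1)+(1-\alpha)F(w_2),\qquad f_i(w)\le\alpha f_i(w_1)+(1-\alpha)f_i(w_2),\quad i=\overline{0,s};$$

b) *$f_0,\dots,f_s$ are continuous, and $F(U)$ contains a neighborhood of $\mathbf 0$ whenever $U$ is a neighborhood of a zero of $F$.*

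*If $\widehat w$ solves* (1), *then there are $\lambda_0,\dots,\lambda_s\ge0$ and $y^*\in Y^*$ with*

$$(\lambda_0,\dots,\lambda_s,y^*)\ne(0,\dots,0,\mathbf 0), \tag{2}$$

$$\lambda_if_i(\widehat w)=0,\quad i=\overline{1,s}, \tag{3}$$

$$\mathcal L(\widehat w,\lambda,y^*)=\min_{w\in W}\mathcal L(w,\lambda,y^*). \tag{4}$$

As usual, a function $\varphi$ with values in $[-\infty,+\infty]$ is called convex if, for real $c_1,c_2$ and $0<\alpha<1$,

$$\varphi(z_1)<c_1,\ \ \varphi(z_2)<c_2\quad\Longrightarrow\quad\varphi(\alpha z_1+(1-\alpha)z_2)<\alpha c_1+(1-\alpha)c_2. \tag{5}$$

Equivalently, the ordinary convexity inequality holds whenever $\varphi(z_1),\varphi(z_2)<+\infty$.

*Proof.* Subtracting a constant from $f_0$, we may assume that $f_0(\widehat w)=0$. For $z=(\mu,y)\in R^{s+1}\times Y$ put

$$p(z)=\inf\Big\{\max_{0\le i\le s}\big(\mu_i+f_i(w)\big)\ \Big|\ w\in W,\ F(w)=y\Big\},\qquad\inf\varnothing=+\infty .$$

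*Property 1. The function $p$ is convex, $p(0)=0$, and $p$ is bounded above on a neighborhood $N$ of zero.*

If $w_1,w_2$ witness the inequalities $p(z_1)<c_1$, $p(z_2)<c_2$, then the point $w$ given by a) witnesses the conclusion of (5). Next, $\max_if_i(\widehat w)=0$, and a zero $w$ of $F$ with $\max_if_i(w)<0$ would contradict the optimality of $\widehat w$. Thus $p(0)=0$. Finally, by b), the set $U=\{w\mid\max_if_i(w)<1\}$ is a neighborhood of $\widehat w$ and $N=(-1,1)^{s+1}\times F(U)$ is a neighborhood of zero. On $N$ we have $p<2$.

*Property 2. There is a continuous linear functional $\ell\le p$.*

Order pointwise the convex functions $\varphi\le p$ with $\varphi(0)=0$; one of them is $p$. The infimum of a nonempty chain is again such a function: if it satisfies both premises of (5), so does a single member of the chain. Zorn's lemma gives a minimal element $\ell$. Hence

$$\textit{a convex function which vanishes at zero and does not exceed }\ell\textit{ equals }\ell. \tag{6}$$

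For $0<t<1$, convexity gives $\ell(tz)\le t\ell(z)$, so (6) applies to the dilation

$$z\mapsto\ell(tz)/t .$$

Thus $\ell(tz)=t\ell(z)$ for $0<t<1$ and, on replacing $z$ by $z/t$, for all $t>0$. Every point has a positive multiple in $N$, so $\ell<+\infty$ everywhere. Convexity and homogeneity now give $\ell(z+a)\le\ell(z)+\ell(a)$, and the case $a=-z$ excludes the value $-\infty$. So for each $a$, (6) also applies to the translation

$$z\mapsto\ell(z+a)-\ell(a).$$

Thus $\ell$ is additive and, being positively homogeneous, linear. It is continuous because it is bounded on $N\cap(-N)$. This proves Property 2.

Write $\ell(\mu,y)=\sum_i\lambda_i\mu_i-\langle y^*,y\rangle$ with $y^*\in Y^*$. The inequality $\ell\le p$ says that

$$\sum_{i=0}^s\lambda_i\mu_i-\langle y^*,F(w)\rangle\le\max_{0\le i\le s}\big(\mu_i+f_i(w)\big)\qquad\text{for all }\mu\in R^{s+1},\ w\in W. \tag{7}$$

For $w=\widehat w$ this gives $\sum_i\lambda_i\mu_i\le\max_i\mu_i$. Taking for $\mu$ the negatives of the coordinate vectors, we get $\lambda_i\ge0$. Taking $\mu=\pm(1,\dots,1)$, we get $\sum_i\lambda_i=1$, which implies (2).

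For $\mu_i=-f_i(w)$, (7) becomes $\mathcal L(w,\lambda,y^*)\ge0$ for every $w\in W$. In particular, $\mathcal L(\widehat w,\lambda,y^*)=\sum_i\lambda_if_i(\widehat w)$ is a nonnegative sum of nonpositive terms. Every term therefore vanishes, which gives both (3) and (4). $\blacksquare$

**2. The Case of an Arbitrary Set $W$.** The assumption b) served only to bound $p$ from above near zero, and neither local convexity nor the Hausdorff property of $Y$ was used. Suppose instead of b) that

b′) *for some real $M$, the set $V=F(\{w\mid f_i(w)\le M,\ i=\overline{0,s}\})$ is a neighborhood of $\mathbf 0$.*

With $M'=M+|f_0(\widehat w)|$, computed before $f_0$ is normalized, we have $p<M'+1$ on $N=(-1,1)^{s+1}\times V$. The rest of the argument is unchanged, and so it also proves the next statement.

**Theorem 2.** *Let $W$ be a set and $Y$ a real linear topological space, and suppose that* a) *and* b′) *hold. Then for each solution $\widehat w$ of* (1) *there are $y^*\in Y^*$ and $\lambda_0,\dots,\lambda_s\ge0$ with $\sum_i\lambda_i=1$ which satisfy* (3) *and* (4).

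**3. Comparison with the Known Proofs.** Take $s=0$, $W=Y$, $F(w)=w$, and let $f_0$ be continuous and sublinear. In Theorem 1 we must then have $\lambda_0>0$, and $-y^*/\lambda_0$ is a linear minorant of $f_0$. So the theorem contains a form of the Hahn–Banach theorem, and every proof must either quote a result of that kind or do the corresponding work. The known routes quote one.

I. *Separation* [1], [2]. Besides the auxiliary set and the three passages to the limit, this route needs the separation theorem. The usual proof of that theorem consists of the one-dimensional extension lemma, Zorn's lemma for partial extensions, the construction of the Minkowski functional, and a continuity argument.

II. *Subgradients* [4], [5]. Here Property 2 is obtained by separating the epigraph, or by constructing the directional derivative, proving that it is finite and sublinear, and applying the Hahn–Banach theorem to it.

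III. *The Mazur–Orlicz and Hahn–Banach–Lagrange theorems* [6], [9], [10]. These are deduced from the Hahn–Banach theorem by means of an auxiliary sublinear functional. To apply them to (1), one must in addition construct a sublinear penalty for the restriction $F(w)=\mathbf 0$ and prove that it is exact.

In Section 1 the extension lemma, the Minkowski functional, the directional derivative and the penalty are all absent. The dilation and the translation do their work.

This step is also simpler than its counterpart in the proof of the Hahn–Banach theorem by minimal sublinear functionals. There a minimal $S$ is compared with

$$z\mapsto\inf_{t\ge0}\big[S(z+ta)-tS(a)\big],$$

and this infimum must be shown to be finite and sublinear. It is introduced because $S(z+a)-S(a)$ need not be sublinear in $z$. Convexity is preserved by translation, so in our class the plain difference suffices.

Finally, a reader who prefers to quote one classical existence theorem, as [1] does, may quote Property 2. What then remains is Property 1 and the substitutions into (7), with no passage to the limit.
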